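# For which losses is isotonic ranking computationally hard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ranking of $n$ experts from their answers to $d$ questions, when the mean matrix is isotonic up to a permutation of its rows. In Frobenius loss, this problem is known to have no statistical-computational gap, although it contains planted clique instances. We ask whether this is a property of the model or of the loss.

We measure the error made at each rank in $\ell_p$ norm and take an $\ell_q$ average over the ranks. We determine the minimax risk, up to logarithms, for all $n,d,p,q$. For $d\ge n$, we also determine the best polynomial-time rate under the bipartite planted clique conjecture, and we attain it in near-linear time. A gap occurs if and only if
$$\max\Big(p,\frac{3p}{2(p-1)}\Big)<q<\infty .$$
For the Euclidean error, this means $3<q<\infty$. When $n=d$, the ordinary planted clique conjecture suffices. The reason for the gap is that, when the minimax proportion of badly filled ranks is $\varepsilon$, the best proportion in polynomial time is $\sqrt\varepsilon$.

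## 1 Introduction

### 1.1 Ranking in the isotonic model.

We observe $Y\in\{-1,1\}^{n\times d}$, with $n\ge2$, independent entries, and $\mathbb E_M[Y]=M\in[0,1]^{n\times d}$. Rows are experts and columns are questions. We assume that $M\in\overline{\mathbb C}_{\rm iso}$, meaning that its rows satisfy $M_{\pi^{*-1}(1)}\ge\dots\ge M_{\pi^{*-1}(n)}$ entrywise for some unknown permutation $\pi^*$.

The error of a ranking $\pi$ at rank $t$ is the vector
$$e_t=M_{\pi^{-1}(t)}-M_{\pi^{*-1}(t)}\in\mathbb R^d .$$
For $p\in[1,\infty)$ and $q\in[1,\infty]$, define the loss and the maximum risk
$$\ell_{p,q}(\pi)=\Big(\frac1n\sum_{t=1}^n\|e_t\|_p^q\Big)^{1/q},\qquad \mathcal R_{p,q}(\hat\pi)=\sup_{M\in\overline{\mathbb C}_{\rm iso}}\mathbb E_M[\ell_{p,q}(\hat\pi)],$$
with a maximum over $t$ when $q=\infty$. A larger $q$ puts more weight on the few ranks that go to a clearly unsuitable expert.

We also count these ranks directly. Let $\mathrm{Mis}_x(\pi)$ be the proportion of ranks $t$ such that $|e_{t,k}|\ge1/4$ for at least $x$ questions $k$.

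### 1.2 Literature review.

The model was introduced by Flammarion, Mao and Rigollet [4], whose efficient estimator did not reach the minimax rate. Pilliat, Carpentier and Verzelen [12] proved, under Poissonized sampling, that the minimax rate for the Frobenius loss $n\ell_{2,2}^2$ is $n^{2/3}\sqrt d+n$, and that it is attained in polynomial time. In the smaller bi-isotonic model, efficient optimal procedures are known for the maximum row norm $\ell_{2,\infty}$ [8] and for level set losses [5].

Planted clique reductions show that efficient estimators cannot adapt to certain easy subclasses of permutation models [10, 13]. The survey of Carpentier and Verzelen [2] relates ranking to a hierarchy of planted submatrix problems. It proves low-degree lower bounds for these problems, and observes that their hardness does not affect the worst-case Frobenius risk. This observation motivates our question.

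### 1.3 Contributions.

The following heuristic explains the answer. Stack $G$ groups of $n/G$ experts, each hiding a submatrix of height $\lambda$ that is just too narrow to be seen in the row sums. Exhaustive search finds such a submatrix once it has about $\lambda^{-2}$ rows, while efficient methods need about $\lambda^{-1}\sqrt{n/G}$ rows. The proportions of misplaced experts are then
$$\varepsilon=\frac{G}{n\lambda^2}\qquad\text{and}\qquad\sqrt\varepsilon .$$
The Frobenius risk is driven by instances with $\varepsilon\asymp1$, where these two numbers agree. Other losses are driven by instances with small $\varepsilon$.

The main work is to prove that no permuted isotonic matrix is harder than this heuristic suggests. This requires two new estimators. The first is an exhaustive search that attains $\varepsilon$, which places the minimax risk over the whole class below the planted clique barrier. The second is efficient and attains $\sqrt\varepsilon$. Neither depends on $(p,q,x)$, and both use one observation per entry.

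### 1.4 Notation and organization.

Set $L=\lceil c_0\log(nd)\rceil$, where $c_0$ is a large numerical constant. We write $u\lesssim v$ if $u\le cv$, and $u\lesssim_{\log}v$ if $u\le cL^cv$, for a numerical constant $c$. The two-sided version of $\lesssim_{\log}$ is $\asymp_{\log}$. Define
$$\Lambda=\{2^{-u}:u=0,\dots,L\},\qquad m_\lambda=\frac{4L}{\lambda^2},\qquad x_\lambda=\sqrt{\frac{d}{n\lambda^3}} .$$
The average of the rows of $Y$ indexed by $A$ is $\overline Y_A$, and the restriction of a vector $v$ to $Q$ is $v_Q$. When analysing our estimators, we relabel the experts so that $\pi^*$ is the identity.

Section 2 reduces the losses to pairwise comparisons. Section 3 gives the minimax rates and Section 4 the polynomial-time rates. Section 5 compares them. All proofs are in the appendix.

## 2 From pairwise comparisons to ranking losses

To isolate the entries larger than $\lambda\ge0$, define
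$$|v|_\lambda=\sum_k(|v_k|-\lambda)_+,\qquad \Delta_\lambda(i,j)=|M_i-M_j|_\lambda .$$
The following inequalities hold coordinate by coordinate:
$$|u+v|_{\lambda+\lambda'}\le|u|_\lambda+|v|_{\lambda'},\qquad |u+v|_\lambda\ge|u|_\lambda+|v|_\lambda\ \text{ if }u,v\ge0,\qquad |v|_\lambda\le\|v\|_1\wedge\frac{\|v\|_2^2}{\lambda}.\tag{2.1}$$

An *inversion* of $\pi$ is a pair $i<j$ with $\pi(i)>\pi(j)$. A vector $\rho\in[0,\infty)^n$ is a *$\lambda$-cover* of $\pi$ if $\Delta_\lambda(i,j)\le\rho_i+\rho_j$ for every inversion. This is a weighted form of the vertex covers used in monotonicity testing [3].

A single misplaced expert shifts the ranks of many others. The first lemma shows that a cover controls this effect as well.

**Lemma 2.1.** *If $\rho$ is a $\lambda$-cover of $\pi$, then for every $x>0$,*
$$\#\{t:|e_t|_{9\lambda}>10x\}\le\frac4x\sum_i(\rho_i-x)_+ .$$

The second lemma turns such counts into bounds on the losses.

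**Lemma 2.2.** *Let $\gamma\in\{1,2\}$ and $a=\frac1p\wedge\frac\gamma q$. Suppose that, for some numbers $\xi_\lambda\ge0$,*
$$\max_t\|e_t\|_1\le20\sqrt{Ld},\qquad \frac1n\#\{t:|e_t|_{81\lambda}>x\}\le\Big(\frac{\xi_\lambda}x\Big)^\gamma\quad\text{for all }\lambda\in\Lambda,\ x\ge\frac{480L}\lambda.\tag{2.2}$$
*Then*
$$\ell_{p,q}(\pi)\lesssim_{\log}1+d^{\frac1p-\frac12}+d^{\frac1{2p}}\sum_{\lambda\in\Lambda,\ \lambda\ge d^{-1/2}}\lambda^{1-\frac1p}\Big(1\wedge\frac{\xi_\lambda}{\sqrt d}\Big)^a .$$

For $d\ge n$, both of our estimators satisfy (2.2) with $\xi_\lambda$ of order $x_\lambda$. Exhaustive search achieves $\gamma=2$ and the efficient procedure achieves $\gamma=1$.

## 3 Ranking without computational constraints

### 3.1 Estimator and upper bound.

For $\lambda\in\Lambda$ and sets $A,B\subset[n]$ of size $m_\lambda$, let
$$Q_\lambda(A,B)=\{k:\overline Y_{A,k}-\overline Y_{B,k}\ge2\lambda\}.$$
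We say that $\pi$ *respects $Q$ outside $Z$* if
$$\sum_{k\in Q}(Y_{j,k}-Y_{i,k})\le2\sqrt{L|Q|}\qquad\text{for all }i,j\notin Z\text{ with }\pi(i)<\pi(j).$$
Let $\tilde\pi$ be any permutation with the following two properties, or an arbitrary permutation if none exists.

- It respects $[d]$ outside the empty set.
- For every $(\lambda,A,B)$, it respects $Q_\lambda(A,B)$ outside some set of at most $3m_\lambda$ experts. This set may depend on $(\lambda,A,B)$.

Questions are thus selected by scanning small sets of experts, as is done for a single submatrix in [2, Section 4.1]. Here we do not choose among the selected sets, and instead require approximate agreement with all of them.

**Proposition 3.1.** *For any $M\in\overline{\mathbb C}_{\rm iso}$, with probability at least $1-(nd)^{-2}$, the estimator $\tilde\pi$ satisfies (2.2) with $\gamma=2$ and $\xi_\lambda\lesssim Lx_\lambda$.*

### 3.2 Informational lower bound.

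We adapt the stacked priors of [12] and [2, Section 5.2], letting different groups use different questions.

**Proposition 3.2.** *Let $h,D,G$ be positive integers such that*
$$6400\vee h^2\le D\le d,\qquad G\le h\lfloor d/D\rfloor,\qquad 2Gh^2\le n .$$
*Let $Z$ be the number of ranks $t$ such that $|e_{t,k}|\ge1/(4h)$ for at least $h\sqrt D/5$ questions. There is a prior on $\overline{\mathbb C}_{\rm iso}$ under which every estimator satisfies $\mathbb E[Z\wedge Gh^2]\ge Gh^2/8$.*

The two propositions characterize the minimax risk.

**Theorem 3.3 (Minimax rates).** *Let $\alpha=\min\big(\frac{p-1}{3p},\frac1{2p},\frac1q\big)$. For all $n,d,p,q$,*
$$\inf_{\hat\pi}\mathcal R_{p,q}(\hat\pi)\asymp_{\log}1+d^{\frac1p-\frac12}+d^{\frac1{2p}}n^{-\alpha}.$$
*If $d\ge n$ and $\sqrt{d/n}\le x\le\sqrt d/80$, then*
$$\inf_{\hat\pi}\sup_{M\in\overline{\mathbb C}_{\rm iso}}\mathbb E_M[\mathrm{Mis}_x(\hat\pi)]\asymp_{\log}\varepsilon_x:=\frac d{nx^2}.$$
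*The estimator $\tilde\pi$ attains all these rates.*

## 4 Ranking in polynomial time

### 4.1 Estimator and upper bound.

The procedure records comparisons $i\to j$, read as "$i$ is better than $j$". A *run* at scale $\lambda$ is a recursion over *nodes* $(P,Q)$, where $P$ is a set of experts and $Q$ a set of questions. It starts from $([n],[d])$. At a node, set
$$D=|Q|,\qquad w=L^{3/2}\sqrt D,\qquad W=2Lw,\qquad\kappa=22L^2,$$
and perform the following steps with fresh randomness. Ties are broken by a fixed rule.

1. **Scores.** Assign each question of $Q$ independently to $C$, $C'$ or $Q'$, with probabilities $1/L$, $1/L$ and $1-2/L$. For $i\in P$, let
$$s_i=L\sum_{k\in C}Y_{i,k},\qquad u_i=L\sum_{k\in C'}Y_{i,k}.$$
Record $i\to j$ whenever $s_i-s_j>2w$.

2. **Groups.** Draw $\zeta$ uniformly in $[0,1)$ and set $y_g=(g+\zeta)W$ for $g\in\mathbb Z$. The groups are the non-empty sets $P_g$ of experts whose score $s_i$ lies in the *window* $[y_g,y_{g+1})$. Put each expert of $P$ independently in a set $A$ of *probes* with probability $1/L$, and write $A_g=A\cap P_g$.

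3. **Envelopes.** Let $A_g^+$ be the $m_\lambda$ probes with the lowest scores in $[y_{g+2},\infty)$. Let $A_g^-$ be the $m_\lambda$ probes with the highest scores in $(-\infty,y_{g-1})$. Set
$$Q_g^{\rm env}=\{k\in Q':\overline Y_{A_g^+,k}-\overline Y_{A_g^-,k}\ge2\lambda\}.$$
If there are too few probes to form $A_g^+$ or $A_g^-$, set $Q_g^{\rm env}=Q'$.

4. **Covariances.** If $|Q_g^{\rm env}|\le D/\kappa$, set $Q_g=Q_g^{\rm env}$. Otherwise, call the group *heavy*, and let $Q_g$ consist of the $\lfloor D/\kappa\rfloor$ questions $k\in Q'$ with the largest values of
$$\widehat\Gamma_k=\sum_{i\in A_g}(u_i-\overline u)Y_{i,k},$$
where $\overline u$ is the mean of $u$ over $A_g$.

5. **Recursion.** The children of the node are the pairs $(P_g\setminus A,Q_g)$ in which both sets are non-empty.

Perform $L$ runs for each $\lambda\in\Lambda$, all on the same matrix $Y$. In addition, record $i\to j$ whenever $\sum_{k=1}^d(Y_{i,k}-Y_{j,k})>2\sqrt{Ld}$. The estimator $\hat\pi_{\rm cov}$ is any ranking consistent with all the records, or an arbitrary ranking if they contain a cycle.

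A run has at most $H=\lfloor\log_2d\rfloor+1\le L/14$ levels. With cumulative sums in Step 3, the number of operations is $\lesssim_{\log}n(n+d)$, which is near-linear when $d\ge n$.

Several ingredients are borrowed. Comparison graphs appear in [8, 12], sorting trees in [7, 11], and envelopes in [12]. Shifted windows go back to [6]. The statistic $\widehat\Gamma_k$ is the item-total covariance of test theory [9].

Step 4 replaces the spectral step of [12]. Monotone columns have non-negative covariances with the total score, and within one window the sum of these covariances is small. Most questions therefore have a small covariance, and we show that they can all be discarded at once.

**Proposition 4.1.** *For any $M\in\overline{\mathbb C}_{\rm iso}$, there is an event $\Omega$ of probability at least $1-(nd)^{-2}$ on which $\hat\pi_{\rm cov}$ satisfies (2.2) with $\gamma=1$. The numbers $\xi_\lambda$ are random and satisfy $\mathbb E[\xi_\lambda\mathbf 1_\Omega]\lesssim_{\log}x_\lambda+1/\lambda$.*

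**Theorem 4.2 (Polynomial-time upper bound).** *Let $\beta=\min\big(\frac{p-1}{3p},\frac1{2p},\frac1{2q}\big)$. For all $n,d,p,q$,*
$$\mathcal R_{p,q}(\hat\pi_{\rm cov})\lesssim_{\log}1+d^{\frac1p-\frac12}+d^{\frac1{2p}-\frac1{2q}}+d^{\frac1{2p}}n^{-\beta}.$$
*If $d\ge n$, the last term dominates. In that case, for $\sqrt{d/n}\le x\le\sqrt d$, we also have*
$$\sup_{M\in\overline{\mathbb C}_{\rm iso}}\mathbb E_M[\mathrm{Mis}_x(\hat\pi_{\rm cov})]\lesssim_{\log}\sqrt{\varepsilon_x}.$$

### 4.2 Computational lower bound.

We use the following assumption of Brennan and Bresler [1, Conjecture 2.3].

**Conjecture (Bipartite planted clique).** *Let $N,D\to\infty$ be polynomially related, with $K_N=o(\sqrt N)$ and $K_D=o(\sqrt D)$. Consider an $N\times D$ matrix of independent signs whose mean is either $0$ or $\mathbf 1\{S\times T\}$, where $S$ and $T$ are uniform subsets of sizes $K_N$ and $K_D$. No randomized polynomial-time test distinguishes these two cases with error probabilities tending to zero.*

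The ordinary planted clique conjecture is the same statement for a clique of size $o(\sqrt N)$ in the random graph $\mathcal G(N,1/2)$.

**Theorem 4.3 (Computational lower bound).** *Let $d=\lfloor n^\nu\rfloor$ with $\nu\ge1$ fixed. Assume the bipartite planted clique conjecture or, if $\nu=1$, the ordinary one. Fix $\eta>0$.*

1. *Let $x=\sqrt d\,n^{-b}$ with $b\in(0,1/2]$ fixed. No polynomial-time estimator satisfies*
$$\sup_{M\in\overline{\mathbb C}_{\rm iso}}\mathbb P_M\big[\mathrm{Mis}_x(\hat\pi)>n^{-\eta}\sqrt{\varepsilon_x}\big]\to0 .$$
2. *For fixed $p,q$, no polynomial-time estimator satisfies $\mathcal R_{p,q}(\hat\pi)=O\big(d^{\frac1{2p}}n^{-\beta-\eta}\big)$.*

## 5 Comparison between statistical and computational rates

In the setting of Theorem 4.3, the minimax rate is $d^{1/(2p)}n^{-\alpha}$ and the polynomial-time rate is $d^{1/(2p)}n^{-\beta}$. They differ exactly when $0<\frac1{2q}<\frac{p-1}{3p}\wedge\frac1{2p}$. This is the condition stated in the abstract.

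The table gives both rates for $n=d$ and $p=2$. At $q=6$, the polynomial-time rate is the square of the minimax rate.

| | $1\le q\le3$ | $3<q\le6$ | $6<q<\infty$ | $q=\infty$ |
|---|---|---|---|---|
| Minimax | $n^{1/12}$ | $n^{1/12}$ | $n^{1/4-1/q}$ | $n^{1/4}$ |
| Polynomial time | $n^{1/12}$ | $n^{1/4-1/(2q)}$ | $n^{1/4-1/(2q)}$ | $n^{1/4}$ |

When $q\le p$, Theorems 3.3 and 4.2 match for all $n$ and $d$, without any conjecture. The absence of a gap found in [12] therefore extends to every entrywise $\ell_p$ loss. These losses have an elbow at $p=5/2$, where the diagonal $p=q$ reaches the boundary of the hard region.

We have not optimized the logarithmic factors. For $d<n$ and $q>p$, our results give the minimax rate but do not in general determine the polynomial-time rate.

## References

[1] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020. arXiv:2005.08099.

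[2] A. Carpentier and N. Verzelen. Statistical and computational challenges in ranking. arXiv:2512.21111, 2025.

[3] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.

[4] N. Flammarion, C. Mao and P. Rigollet. Optimal rates of statistical seriation. *Bernoulli*, 2019.

[5] M. Graf, A. Carpentier and N. Verzelen. Optimal level set estimation for non-parametric tournament and crowdsourcing problems. arXiv:2408.15356, 2024.

[6] D. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 1985.

[7] A. Liu and A. Moitra. Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. *COLT*, 2020.

[8] C. Mao, A. Pananjady and M. Wainwright. Towards optimal estimation of bivariate isotonic matrices with unknown permutations. *Ann. Statist.*, 2020.

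[9] R. Mokken. *A Theory and Procedure of Scale Analysis*. Mouton, 1971.

[10] A. Pananjady and R. Samworth. Isotonic regression with unknown permutations: statistics, computation and adaptation. *Ann. Statist.*, 2022.

[11] E. Pilliat, A. Carpentier and N. Verzelen. Optimal permutation estimation in crowd-sourcing problems. *Ann. Statist.*, 2023.

[12] E. Pilliat, A. Carpentier and N. Verzelen. Optimal rates for ranking a permuted isotonic matrix in polynomial time. *SODA*, 2024. arXiv:2310.01133.

[13] N. Shah, S. Balakrishnan and M. Wainwright. Feeling the Bern: adaptive estimators for Bernoulli probabilities of pairwise comparisons. *IEEE Trans. Inform. Theory*, 2019.

## A Proofs of the upper bounds

We use two standard bounds. By Hoeffding's inequality, a weighted sum $\sum_la_lX_l$ of independent $[-1,1]$-valued variables deviates from its mean by more than $\sqrt L\|a\|_2$ with probability at most $2e^{-L/2}$. By Chernoff's bound, a sum of independent $[0,1]$-valued variables with mean $\mu\ge L$ is below $\mu/2$ with probability at most $e^{-L/8}$.

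### A.1 Proof of Lemma 2.1

**Step 1: Reduction to one dimension.** Starting from expert $1$, cut $[n]$ greedily into maximal consecutive intervals $I_1,I_2,\dots$ such that $\Delta_\lambda(\min I_l,\max I_l)\le2x$. By maximality, $\Delta_\lambda(\min I_l,\min I_{l+1})>2x$. Define
$$J_l=\Delta_\lambda(\max I_l,\min I_{l+1}),\qquad\phi(i)=\sum_{l'<l}(2x+J_{l'})\quad\text{for }i\in I_l .$$

Let $i<j$ lie in $I_l$ and $I_{l+h}$, and put $J=J_l+\dots+J_{l+h-1}$. Then $\phi(j)-\phi(i)=2xh+J$. The second inequality of (2.1) gives $\Delta_\lambda(i,j)\ge J\vee2x(h-1)$, so that
$$\phi(j)-\phi(i)\le2\Delta_\lambda(i,j)+2x.\tag{A.1}$$

The vector $M_i-M_j$ is the sum of $h+1$ increments within intervals and $h$ jumps between them. The first inequality of (2.1) gives $\Delta_{(2h+1)\lambda}(i,j)\le2x(h+1)+J$. Hence
$$\phi(j)-\phi(i)\le8x\quad\Longrightarrow\quad\Delta_{9\lambda}(i,j)\le10x.\tag{A.2}$$

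**Step 2: Rearrangement.** Put $f(t)=\phi(\pi^{-1}(t))$ and $r(t)=2\rho_{\pi^{-1}(t)}+x$. By (A.1) and the cover property, $f(s)-f(t)\le r(s)+r(t)$ for all $s\le t$. The non-decreasing function $g(t)=\max_{s\le t}[f(s)-r(s)]$ therefore satisfies $|g-f|\le r$.

The function $F(z)=(|z|-3x)_+$ is convex, and $\phi$ is the non-decreasing rearrangement of $f$. Since the monotone matching minimizes convex costs,
$$\sum_tF(g(t)-\phi(t))\le\sum_tF(g(t)-f(t))\le2\sum_i(\rho_i-x)_+ .$$
Outside at most $\frac4x\sum_i(\rho_i-x)_+$ ranks, both $|g-\phi|$ and $|g-f|$ are thus at most $4x$. We conclude with (A.2). ∎

### A.2 Proof of Lemma 2.2

The entries of $e_t$ of modulus at most $324d^{-1/2}$ contribute $\lesssim d^{1/p-1/2}$ to $\|e_t\|_p$. Any other modulus $z$ lies in $(162\lambda,324\lambda]$ for some $\lambda\in\Lambda$ with $\lambda\ge d^{-1/2}$, and then $z^p\le2(324\lambda)^{p-1}(z-81\lambda)$. Hence
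$$\|e_t\|_p\lesssim d^{\frac1p-\frac12}+\sum_{\lambda\in\Lambda,\ \lambda\ge d^{-1/2}}\lambda^{1-\frac1p}\,|e_t|_{81\lambda}^{1/p}.$$

Fix such a $\lambda$, and let $x_0=480L/\lambda$ and $B=20\sqrt{Ld}$. Then
$$|e_t|_{81\lambda}^{1/p}\le x_0^{1/p}+\sum_x(2x)^{1/p}\,\mathbf 1\{|e_t|_{81\lambda}>x\},$$
where $x$ runs over the $O(L)$ numbers $2^ux_0<B$ with $u\ge0$.

The normalized $\ell_q$ norm over $t$ of the term indexed by $x$ is at most $2x^{1/p}(1\wedge\xi_\lambda/x)^a$. As $a\le1/p$, this expression is non-decreasing in $x$, so it is at most $2B^{1/p}(1\wedge\xi_\lambda/\sqrt d)^a$. Finally,
$$\lambda^{1-1/p}x_0^{1/p}\lesssim L\lambda^{1-2/p}\le L\big(1+d^{1/p-1/2}\big).$$
The triangle inequality in $\ell_q$ concludes the proof. ∎

### A.3 Proof of Proposition 3.1

**Step 1: A good event.** For a given $\lambda$, write $m=m_\lambda$. Define the blocks $B_a=\{(a-1)m+1,\dots,am\}$ for $1\le a\le\lfloor n/m\rfloor$, and let $\mu_a=\overline M_{B_a}$. Call $i$ *deviant for $Q$* if $|\sum_{k\in Q}(Y-M)_{i,k}|>\sqrt{L|Q|}$. We work on the event where, for every $\lambda\in\Lambda$:

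- no expert is deviant for $[d]$;
- $\|\overline Y_{B_a}-\mu_a\|_\infty\le\lambda/2$ for all $a$;
- for all $A,B$, fewer than $m$ experts outside $A\cup B$ are deviant for $Q_\lambda(A,B)$.

The rows outside $A\cup B$ are independent of $Q_\lambda(A,B)$ and of each other. For each $\lambda$, the third property therefore fails with probability at most $(2n^3e^{-L/2})^m$. The whole event has probability at least $1-(nd)^{-2}$.

On this event, the identity meets the requirements defining $\tilde\pi$, so $\tilde\pi$ meets them too. Every inversion of $\tilde\pi$ then has $\|M_i-M_j\|_1\le4\sqrt{Ld}$. Lemma 2.1, with $\lambda=0$ and $\rho_i=x=2\sqrt{Ld}$, gives the first part of (2.2).

Now fix $\lambda$. For $a\le b$, the set $Q_{ab}=Q_\lambda(B_a,B_b)$ satisfies
$$\{k:\mu_{a,k}-\mu_{b,k}\ge3\lambda\}\subset Q_{ab}\subset\{k:\mu_{a,k}-\mu_{b,k}\ge\lambda\}.\tag{A.3}$$
Let $Z_{ab}$ be the union of $B_a$, $B_b$, the deviant experts for $Q_{ab}$, and the exceptional set used by $\tilde\pi$ for $Q_{ab}$. Then $|Z_{ab}|\le6m$, and every inversion $i<j$ avoiding $Z_{ab}$ satisfies
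$$\sum_{k\in Q_{ab}}(M_{i,k}-M_{j,k})\le4\sqrt{L|Q_{ab}|}.\tag{A.4}$$

**Step 2: Few experts account for all large inversions.** We claim that, for each $z\ge z_0:=4\sqrt L/\lambda$, there is a set $Z(z)$ such that
$$|Z(z)|\lesssim\frac{Lnx_\lambda^2}{z^2},\qquad\Delta_{9\lambda}(i,j)\le12\sqrt L\,z\ \text{ for every inversion avoiding }Z(z).\tag{A.5}$$
If $z>\sqrt d$, take $Z(z)=\emptyset$. If $z\le\sqrt d$ and $m>n$, take $Z(z)=[n]$.

Otherwise, let $a_1=1$, and let $a_{l+1}$ be the smallest $b>a_l$ with $|Q_{a_lb}|>z^2$. The construction stops at some $a_r$. By (A.3), each step decreases $\|\mu_{a_l}\|_1$ by at least $\lambda z^2$, so $r\le2d/(\lambda z^2)$. Put $b_l=a_{l+1}-1$ for $l<r$, and $b_r=\lfloor n/m\rfloor$. By construction, $|Q_{a_lb_l}|\le z^2$.

Select all pairs of the forms $(a_l,b_l)$, $(a_l,a_{l+1})$ and $(b_l,a_{l+1})$. Let $Z(z)$ contain the sets $Z_{ab}$ of the selected pairs, together with the experts lying in no block. Its size is at most $19mr\lesssim Lnx_\lambda^2/z^2$.

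Let $i<j$ be an inversion avoiding $Z(z)$. Then $i$ lies strictly between the blocks $a_l$ and $b_l$, and $j$ lies strictly between the blocks $a_{l'}$ and $b_{l'}$, for some $l\le l'$.

Suppose that both blocks of a selected pair $(a,b)$ lie between $i$ and $j$. Then (A.3) and (A.4) give $\lambda|Q_{ab}|\le4\sqrt{L|Q_{ab}|}$, so $|Q_{ab}|\le z^2$. Applied to $(a_{l+1},a_{l+2})$, this rules out $l'\ge l+2$. If $l'=l+1$, it shows that $|Q_{b_la_{l+1}}|\le z^2$, and we write
$$M_i-M_j=(M_i-\mu_{b_l})+(\mu_{b_l}-\mu_{a_{l+1}})+(\mu_{a_{l+1}}-M_j).$$
If $l'=l$, we keep $M_i-M_j$ as a single term.

In both cases, each term $v$ satisfies $0\le v\le(M_i-M_j)\wedge(\mu_a-\mu_b)$ for a selected pair with $|Q_{ab}|\le z^2$. By (A.3) and (A.4), $|v|_{3\lambda}\le4\sqrt L\,z$. Now (A.5) follows from (2.1).

**Step 3: Conclusion.** Let $z_u=2^uz_0$. Let $u(i)$ be the smallest $u\ge0$ such that $i\notin Z(z_{u'})$ for all $u'\ge u$. By (A.5), the numbers $\rho_i=12\sqrt L\,z_{u(i)}$ form a $9\lambda$-cover. For $y\ge48L/\lambda$,
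$$\sum_i(\rho_i-y)_+\le\sum_{u\ge0:\ 24\sqrt Lz_u>y}24\sqrt L\,z_u\,|Z(z_u)|\lesssim\frac{L^2nx_\lambda^2}y .$$
Lemma 2.1 gives the second part of (2.2), with $x=10y$. ∎

### A.4 Proof of Proposition 4.1

**Step 1: Regular nodes.** A node reads only the entries in $P\times(C\cup C')$ and $A\times Q$, and none of these is passed to its children. Conditionally on the earlier levels of its run, $Y_{P\times Q}$ therefore has its original distribution.

For $i\in[n]$, a group $g$ and $k\in Q$, define
$$s_i^*=\sum_{k\in Q}M_{i,k},\qquad u_i^*=L\sum_{k\in C'}M_{i,k},\qquad\Gamma_k=\sum_{i\in A_g}u_i^*\,(M_{i,k}-\overline M_{A_g,k}).$$
Call the node *regular* if the following properties hold.

- **(R1)** For $i\in P$, the numbers $s_i$, $u_i$ and $u_i^*$ are within $w$ of $s_i^*$. Consequently $s^*$, $u$ and $u^*$ vary by at most $2W$ on each group.
- **(R2)** For $i<j$ in $P$, we have $s_i^*-s_j^*\le2(u_i^*-u_j^*)+L^2$.
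- **(R3)** Consider the experts of $P$ whose scores lie in an interval, or an initial or final segment of a group in the true order. Any such set of size $h\ge L^2$ contains at least $h/(2L)$ probes.
- **(R4)** For $k\in Q'$, we have $|\overline Y_{A_g^\pm,k}-\overline M_{A_g^\pm,k}|\le\lambda/2$ whenever $A_g^\pm$ exists.
- **(R5)** For each group and each $k\in Q'$, we have $|\widehat\Gamma_k-\Gamma_k|\le3W\sqrt{L|P_g|}$.

Hoeffding's inequality gives (R1) and (R4). Chernoff's bound gives (R2), and also (R3) because $A$ is independent of the scores and windows. For (R5), write
$$\widehat\Gamma_k-\Gamma_k=\sum_{i\in A_g}(u_i-\overline u)(Y-M)_{i,k}+\sum_{i\in A_g}(u_i-u_i^*)(M_{i,k}-\overline M_{A_g,k}).$$
Condition on $C,C',A,\zeta$ and $Y_{P\times C}$. Hoeffding's inequality bounds the second sum by $w\sqrt{|A_g|}$. After conditioning also on $Y_{P\times C'}$, it bounds the first sum by $2W\sqrt{L|A_g|}$ on (R1).

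Each node is thus irregular with conditional probability $\lesssim n^2de^{-L/8}$. A run has at most $nH$ nodes.

**Step 2: Cost of a heavy group.** Give a set of experts the weight $\omega(P)=1\wedge\lambda^2|P|$. Consider a heavy group of a regular node, with $N=|P_g|$ and discarded questions $R=Q'\setminus Q_g$. We claim that some $o\in P_g$ satisfies
$$\sum_{i\in P_g}|(M_i-M_o)_R|_\lambda\lesssim_{\log}\frac1\lambda\Big(N+\sqrt{N\,\omega(P_g)\,D}\Big).\tag{A.6}$$
By (R1), each term is at most $|s_i^*-s_o^*|\le2W$. This proves (A.6) if $N\le\lambda^{-2}$ or $N<L^2$.

Otherwise, $\omega(P_g)=1$, and $A_g\ne\emptyset$ by (R3). Let $o\in A_g$ be a median of $A_g$ in the true order. We have
$$\Gamma_k=\frac1{|A_g|}\sum_{a<b\text{ in }A_g}(u_a^*-u_b^*)(M_{a,k}-M_{b,k}),\tag{A.7}$$
and every term of this sum is non-negative. Summing over $k\in Q$ and using (R1) gives $\sum_{k\in Q}\Gamma_k\le2NW^2$.

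Let $k\in R$. The set $Q_g\cup\{k\}$ has more than $D/\kappa$ elements, so it contains some $l$ with $\Gamma_l\le2\kappa NW^2/D$. Since $\widehat\Gamma_k\le\widehat\Gamma_l$, property (R5) yields
$$\Gamma_k\le\theta:=\frac{2\kappa NW^2}D+6W\sqrt{LN}\lesssim_{\log}N+\sqrt{ND}.$$

Let $i<o$ be the $h$-th best expert of $P_g$, and put $v=(M_i-M_o)_R$. If $h<L^2$, then $\|v\|_2^2\le\|v\|_1\le2W$. If $h\ge L^2$, then $A_g$ contains at least $h/(2L)$ experts $a\le i$ and at least $|A_g|/2$ experts $b\ge o$. Keeping only these pairs in (A.7) gives
$$\frac h{4L}(u_i^*-u_o^*)\|v\|_\infty\le\theta .$$
Together with (R2), this implies
$$\|v\|_2^2\le\|v\|_\infty(s_i^*-s_o^*)\le\frac{8L\theta}h+L^2 .$$
The experts $i>o$ are treated symmetrically. Summing over $h$ gives $\sum_{i\in P_g}\|(M_i-M_o)_R\|_2^2\lesssim_{\log}N+\sqrt{ND}$. The last inequality of (2.1) then proves (A.6).

**Step 3: Number of retained questions.** At a regular node, put $D_g=|Q_g^{\rm env}|\wedge(D/\kappa)$ and $V=\max_Ps^*-\min_Ps^*$. We claim that
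$$\sum_g\omega(P_g)D_g\le\omega(P)D+\frac{\kappa V}\lambda.\tag{A.8}$$
By (R3), an interval containing the scores of fewer than $m_\lambda$ probes contains the scores of fewer than $2Lm_\lambda$ experts. The groups whose windows lie in such an interval have total weight at most $8L^2$.

First consider the groups for which $A_g^+$ does not exist. If $g_0$ is the lowest one, the preceding remark applies to $[y_{g_0+2},\infty)$. These groups therefore have total weight at most $2+8L^2$. The same holds for the groups without $A_g^-$. The combined weight of both kinds is also at most $\lambda^2|P|$, hence at most $\kappa\,\omega(P)$. They contribute at most $\omega(P)D$ to (A.8).

For any other group, (R1) shows that $A_g^+$ precedes $P_g$, and $P_g$ precedes $A_g^-$, in the true order. By (R4), $\lambda D_g$ is at most the length of the interval
$$I_g=\Big[\min_{A_g^-}s^*,\ \max_{A_g^+}s^*\Big].$$

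Fix $z\in\mathbb R$ and consider the groups with $z\in I_g$. At most two of their windows meet $[z-w,z+w]$. Among those with $y_g>z+w$, let $g_1$ be the highest. Some probe of $A_{g_1}^-$ has score at most $z+w$, so the interval $(z+w,y_{g_1-1})$ contains the scores of fewer than $m_\lambda$ probes. These groups thus have total weight at most $2+8L^2$. The same holds for those whose windows lie below $z-w$. Hence
$$\sum_g\omega(P_g)\mathbf 1\{z\in I_g\}\le6+16L^2\le\kappa .$$
Integrating over $z\in[\min_Ps^*,\max_Ps^*]$ proves (A.8).

**Step 4: Overlap between nodes.** Say that a node *straddles* $t\in[n-1]$ if $\min P\le t<\max P$. Its value $V$ is at most the sum of $\|M_t-M_{t+1}\|_1$ over the indices $t$ that it straddles. Only a node straddling $t$ can have a child straddling $t$.

If a child of a regular node contains experts $i\le t<j$, then $s_i\ge s_t^*-w$ and $s_j\le s_t^*+w$. Its window therefore meets $[s_t^*-w,s_t^*+w]$. This interval is determined by the earlier levels, and the expected number of windows meeting it is $1+2w/W=1+1/L$.

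By induction, at any level, the expected number of nodes that straddle $t$ and have only regular ancestors is at most $(1+1/L)^H\le2$. Let $\Omega_1$ be the event that all nodes of all runs are regular. Since $\sum_t\|M_t-M_{t+1}\|_1\le d$, each level $l$ of each run satisfies
$$\mathbb E\Big[\mathbf 1_{\Omega_1}\sum_{\text{nodes of level }l}V\Big]\le2d.\tag{A.9}$$

**Step 5: Total cost of a run.** Let $\Phi_l$ be the sum of $\omega(P_g)D_g$ over all groups formed at level $l$, and set $\Phi_{-1}=d$. Since $|Q_g|\le D_g$, inequality (A.8) gives, on $\Omega_1$,
$$\Phi_l\le\Phi_{l-1}+\frac\kappa\lambda\sum_{\text{nodes of level }l}V .$$
By (A.9), $\mathbb E[\Phi_l\mathbf 1_{\Omega_1}]\lesssim_{\log}d/\lambda$.

On $\Omega_1$, let $\rho_i^{\rm run}$ be the sum of $|(M_i-M_o)_R|_\lambda$ over the heavy groups of the run that contain $i$. A heavy group has $D=\kappa D_g$, and the groups of one level are disjoint. By (A.6) and the Cauchy–Schwarz inequality,
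$$\sum_i\rho_i^{\rm run}\lesssim_{\log}\frac1\lambda\sum_l\big(n+\sqrt{n\Phi_l}\big).$$
Jensen's inequality then gives
$$\mathbb E\Big[\mathbf 1_{\Omega_1}\sum_i\rho_i^{\rm run}\Big]\lesssim_{\log}n\Big(\frac1\lambda+x_\lambda\Big).\tag{A.10}$$

**Step 6: Construction of a cover.** Fix $i<j$ and put $\delta_k=(M_{i,k}-M_{j,k}-3\lambda)_+$, so that $\sum_k\delta_k=\Delta_{3\lambda}(i,j)$. The nodes of a run that contain both experts form a path with at most $H$ nodes. We say that the run *misses* the pair if one of the following occurs along this path:

- $i$ or $j$ becomes a probe;
- $|s_i-s_j|\le2w$, but $i$ and $j$ fall in different windows;
- the sum of $\delta_k$ over all the sets $C\cup C'$ of the path exceeds $\Delta_{3\lambda}(i,j)/2$.

Conditionally on $Y$, these events have probabilities at most $2H/L$, $H/L$ and $4H/L$, the last by Markov's inequality. Their sum is at most $1/2$, and the runs are independent given $Y$.

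Let $\Omega$ be the event that $\Omega_1$ holds and that, for each $\lambda$, no pair is missed by all $L$ runs. By Step 1 and a union bound, $\mathbb P(\Omega)\ge1-(nd)^{-2}$. This bound still holds if we add to $\Omega$ the requirement that every full row sum be within $\sqrt{Ld}$ of its mean, which we do.

On $\Omega$, all records are correct, so $\hat\pi_{\rm cov}$ is consistent with them. The first part of (2.2) follows as in Section A.3.

Let $i<j$ be an inversion. It was never recorded, so $|s_i-s_j|\le2w$ at every node containing both experts. In a run that does not miss the pair, the two experts stay together until no question remains. Each question therefore leaves their path in one of three ways:

- it is put in $C\cup C'$;
- it is discarded by a group that is not heavy, in which case $\delta_k=0$ by (R4) and the ordering of $A_g^+,P_g,A_g^-$;
- it belongs to the set $R$ of a heavy group.

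By (2.1), this gives
$$\Delta_{3\lambda}(i,j)\le\tfrac12\Delta_{3\lambda}(i,j)+\rho_i^{\rm run}+\rho_j^{\rm run}.$$
Thus $\rho=2\sum\rho^{\rm run}$, summed over the $L$ runs at scale $\lambda$, is a $3\lambda$-cover. Lemma 2.1 gives (2.2) with $\gamma=1$ and $\xi_\lambda=\frac{40}n\sum_i\rho_i$. We conclude with (A.10). ∎

### A.5 Proof of Theorem 4.2 and of the upper bounds in Theorem 3.3

The failure events contribute negligibly, since $\ell_{p,q}\le d$, $\mathrm{Mis}_x\le1$ and $\varepsilon_x\ge1/n$.

Apply Lemma 2.2. The map $\xi\mapsto(1\wedge\xi/\sqrt d)^a$ is concave and subadditive. It therefore suffices to evaluate the bound at $\xi_\lambda=x_\lambda$ and, for $\hat\pi_{\rm cov}$, also at $\xi_\lambda=1/\lambda$.

Let $\tau=\frac{p-1}{3p}\wedge\frac a2$. For $\xi_\lambda=x_\lambda$,
$$\lambda^{1-\frac1p}\Big(1\wedge\frac1{n\lambda^3}\Big)^{a/2}\le\Big[\lambda^3\Big(1\wedge\frac1{n\lambda^3}\Big)\Big]^\tau\le n^{-\tau}.$$
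Here $\tau=\alpha$ when $\gamma=2$, and $\tau=\beta$ when $\gamma=1$.

For $\xi_\lambda=1/\lambda$ and $\gamma=1$, the quantity $d^{1/(2p)}\lambda^{1-1/p}(\lambda\sqrt d)^{-a}$ is monotone in $\lambda\in[d^{-1/2},1]$. Its values at the endpoints are $d^{1/p-1/2}$ and $1\vee d^{1/(2p)-1/(2q)}$. This proves the bounds on $\mathcal R_{p,q}$.

For $\mathrm{Mis}_x$, take $\lambda=2^{-10}$. A rank counted by $\mathrm{Mis}_x$ has $|e_t|_{81\lambda}>x/8$, and $x_\lambda+1/\lambda\lesssim\sqrt{d/n}$ when $d\ge n$. If $x/8\ge480L/\lambda$, both bounds follow from (2.2). Otherwise $\varepsilon_x\ge x^{-2}\gtrsim L^{-2}$, and they are trivial. ∎

## B Proofs of the lower bounds

### B.1 Proof of Proposition 3.2

**Step 1: The prior.** Let $\lambda=1/(4h)$ and $\vartheta=2h/(5\sqrt D)\le1/2$. Choose sets $Q_1,\dots,Q_G$ of $D$ questions, using each question at most $h$ times. Put
$$b_g=2\lambda\sum_{g'<g}\mathbf 1_{Q_{g'}}\in[0,1/2]^d .$$
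Let $T_g$ contain each element of $Q_g$ independently with probability $\vartheta$.

Group $g$ consists of $h^2$ pairs of experts. In each pair, one expert, chosen uniformly and independently, has the *high* row $b_g+\lambda\mathbf 1_{T_g}$. The other has the *low* row $b_g$. All remaining experts have the all-ones row. The resulting matrix belongs to $\overline{\mathbb C}_{\rm iso}$.

The *type* of an expert is its group together with its status, high or low. A row of group $g$ differs from any row of another type by at least $\lambda$ on at least $|T_g|$ questions. If an estimator reverses a pair of group $g$, then one of its two experts occupies a rank belonging to another type. Hence $Z\wedge Gh^2$ is at least the number of reversed pairs in the groups with $|T_g|\ge\vartheta D/2=h\sqrt D/5$.

**Step 2: Testing one pair.** Fix a pair $\{i,j\}$ of group $g$. Condition on all prior variables except $T_g$ and the orientation of this pair. Only the entries of group $g$ on $Q_g$ are informative, and these $D$ columns are independent under each orientation.

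Consider a column with baseline $b\le1/2$. The likelihood ratio of a sign with mean $b+\lambda$ to a sign with mean $b$ is $r(y)=1+\lambda y/(1+by)$. Under the baseline, it has mean $1$ and variance $\lambda^2/(1-b^2)\le2\lambda^2$.

Let $S$ be the set of high experts in the other pairs of the group. With respect to the baseline law, the two orientations have densities
$$1-\vartheta+\vartheta\,r(y_i)\prod_{l\in S}r(y_l)\qquad\text{and}\qquad1-\vartheta+\vartheta\,r(y_j)\prod_{l\in S}r(y_l).$$
Their $\chi^2$ divergence is at most
$$\frac{\vartheta^2}{1-\vartheta}\,4\lambda^2(1+2\lambda^2)^{h^2}\le10\vartheta^2\lambda^2=\frac1{10D}.$$
Over the $D$ columns, the divergence is at most $e^{1/10}-1$, so the total variation distance is at most $1/2$. Every estimator thus reverses the pair with probability at least $1/4$.

Finally, Chebyshev's inequality gives $\mathbb P(|T_g|<\vartheta D/2)\le4/(\vartheta D)\le1/8$. Summing over the pairs concludes the proof. ∎

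### B.2 Proof of the lower bounds in Theorem 3.3

First take a single group of $\lfloor n/2\rfloor$ pairs, with baseline $0$, a deterministic set $T_1=[D]$, and $\lambda=1/(4\sqrt D)$. The Kullback–Leibler divergence between the two orientations of a pair is at most $3D\lambda^2\le1/4$. By Pinsker's inequality, each pair is reversed with probability at least $1/4$. Since $z^{1/q}\ge z$ on $[0,1]$, we get $\mathcal R_{p,q}\gtrsim D^{1/p-1/2}$. The choices $D=1$ and $D=d$ give the first two terms.

In the same way, Proposition 3.2 gives
$$\mathcal R_{p,q}(\hat\pi)\gtrsim h^{\frac1p-1}D^{\frac1{2p}}\Big(\frac{Gh^2}n\Big)^{1/q}.$$
We use three choices of parameters.

| $h$ | $G$ | $D$ | Lower bound |
|---|---|---|---|
| $\lfloor(n/2)^{1/3}\rfloor$ | $h$ | $d$ | $d^{1/(2p)}n^{-(p-1)/(3p)}$ |
| $1$ | $\lfloor n/2\rfloor$ | $\lfloor d/G\rfloor$ | $d^{1/(2p)}n^{-1/(2p)}$ |
| $1$ | $1$ | $d$ | $d^{1/(2p)}n^{-1/q}$ |

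If a choice violates $D\ge6400$, its bound is $\lesssim1$. If the first choice violates $D\ge h^2$, its bound is $\lesssim d^{1/p-1/2}$. In both cases the bound has already been proved.

For $\mathrm{Mis}_x$, take $h=1$, $D=\lceil6400x^2\rceil$ and $G=\lfloor d/D\rfloor$. These parameters are admissible in the stated range of $x$, and they give $\mathbb E[\mathrm{Mis}_x]\ge G/(8n)\gtrsim\varepsilon_x$. ∎

### B.3 Proof of Theorem 4.3

**Step 1: Parameters.** Suppose that an estimator $\hat\pi$ has the property in item 1. Decreasing $\eta$ if necessary, assume that $\eta<2b$. Set
$$G=\lfloor n^{2b-\eta}\rfloor,\quad N=\lfloor n/G\rfloor,\quad D=\lfloor d/G\rfloor,\quad K_N=\lfloor\sqrt N\,n^{-\eta/4}\rfloor,\quad K_D=\lfloor\sqrt D\,n^{-\eta/4}\rfloor .$$
Then
$$K_N\gtrsim n^{\eta/4},\qquad K_D\asymp xn^{\eta/4}\ge n^{\eta/4},\qquad GK_N\asymp n^{1-3\eta/4}\sqrt{\varepsilon_x}.$$
With probability tending to one, the number of ranks counted by $\mathrm{Mis}_x(\hat\pi)$ is therefore $O(n^{-\eta/4}GK_N)$.

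We build a test for an $N\times D$ instance $Y^0$, with mean $M^0=0$ or $M^0=\mathbf 1\{S\times T\}$. We use only two properties of the planted distribution. It can be sampled efficiently, and with probability tending to one it satisfies $|S|\in[K_N/2,2K_N]$ and $|T|\in[K_D/2,2K_D]$.

When $\nu=1$, we have $N=D$ and $K_N=K_D$. Both properties then hold for the signed adjacency matrix between the two halves of a random graph on $2N$ vertices with a planted clique of size $2K_N$. The ordinary conjecture is thus enough in this case.

**Step 2: The test.** Form an $n\times d$ matrix $Y$ containing $G\times G$ blocks of size $N\times D$. Put $Y^0$ in a uniformly chosen diagonal block $g_0$, and independent planted instances in the other diagonal blocks. Fill the blocks above the diagonal with ones, and all remaining entries with uniform signs. Given the planted sets, the mean $M$ of this matrix belongs to $\overline{\mathbb C}_{\rm iso}$.

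Compute $\hat\pi(Y)$. Take the rows of $Y^0$ that receive a rank in $(g_0-1)N+\{1,\dots,2K_N\}$, and complete them arbitrarily to a set $A$ of $2K_N$ rows of $Y^0$. Reject the null hypothesis if
$$\max_{|B|=2K_D}\ \sum_{(i,k)\in A\times B}Y^0_{i,k}\ge\frac{K_NK_D}{16}.$$
The maximum is computed by sorting column sums.

**Step 3: Error probabilities.** By Hoeffding's inequality and a union bound, with probability tending to one, all sets $A,B$ of these sizes satisfy
$$\Big|\sum_{A\times B}(Y^0-M^0)\Big|\lesssim\sqrt{K_NK_D(K_N+K_D)L}=o(K_NK_D).\tag{B.1}$$
The type I error therefore tends to zero.

Under the alternative, the diagonal blocks are i.i.d., so $g_0$ is independent of $(M,Y,\hat\pi)$. By Step 1 and Markov's inequality, with probability tending to one, only $o(K_N)$ of the ranks $(g_0-1)N+\{1,\dots,N\}$ are counted by $\mathrm{Mis}_x$.

In the true order, the first $|S|$ of these ranks belong to the planted rows of $Y^0$. Such a row of $M$ differs by $1$ from every row outside $S$ on at least $|T|\wedge(D-|T|)\ge x$ questions. Hence $|A\cap S|\ge|S|-o(K_N)\ge K_N/4$.

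Taking $B\supset T$ in (B.1), the statistic is at least $(1/8-o(1))K_NK_D$. The type II error also tends to zero, which contradicts the conjecture. This proves item 1.

**Step 4: Mixed norms.** If $\beta=\alpha$, item 2 follows from Theorem 3.3. Otherwise, $q<\infty$ and $\beta=1/(2q)$. Take $b=(\eta\wedge1)/2$ and $x=\sqrt d\,n^{-b}$. On the event $\mathrm{Mis}_x>n^{-b}\sqrt{\varepsilon_x}=n^{-1/2}$, we have
$$\ell_{p,q}\ge\tfrac14x^{1/p}\,\mathrm{Mis}_x^{1/q}\ge\tfrac14d^{\frac1{2p}}n^{-\beta-b}.$$
If $\mathcal R_{p,q}(\hat\pi)=O(d^{1/(2p)}n^{-\beta-\eta})$, Markov's inequality bounds the probability of this event by $O(n^{b-\eta})=o(1)$, uniformly in $M$. This contradicts item 1. ∎
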